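\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When the Posterior of a Transformer Is a Transformer:\\
Conjugate Priors and the Exact Width of Bayesian Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Read as a Markov kernel, a residual attention head draws a key from its softmax
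weights and adds the corresponding value to the hidden state. We ask when the
posterior of a stack of such heads is another stack, and how large that stack
must be. Under a non-lattice condition on the values, the posterior is a stack
if and only if the prior has density $e^{q}A/B$, where $q$ has degree at most
two and $A,B$ are exponential sums with positive coefficients. For a Gaussian
prior and almost every stack of $L$ heads with $n$ keys each, the least softmax
width that samples the posterior is exactly
\[
n^{L}\prod_{i=1}^{L}\binom{n^{i}+n-2}{n-1}.
\]
One head attains this width, and no amount of depth reduces it. The same number
bounds from below the vocabulary of an ordinary soft-attention transformer that
samples the posterior exactly with a bounded number of tokens. We also classify
the stacks whose posterior has the mirror architecture, and find the exact width
of a one-head posterior under the most favorable prior.
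\end{abstract}

\noindent\textbf{Area of research:} Bayesian Inference, Transformer Theory,
Algebraic Complexity.

\section{Introduction}

Yang~\cite{yang} models a transformer as a composition $\ell$ of Markov kernels,
together with a prior $\pi$ and an update kernel $u$ running in the opposite
direction. If the three satisfy the Bayes joint law, then $u$ is the posterior,
whatever the depth of $\ell$. In that framework only $\ell$ has an architecture.
The update is an arbitrary kernel, so a suitable one always exists.

We require the update to be a transformer as well. The joint law then constrains
the prior, the weights and the size of the update. We solve these constraints for
stacks of residual attention kernels over a fixed context.

First, we determine the admissible priors. They form one explicit family, which
is the same for all non-lattice stacks of every depth
(Theorem~\ref{thm:priors}). The proof assumes no regularity of the prior.

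Second, we determine when the update can be the forward architecture run
backwards. The prior must be a particular Gaussian mixture, and each layer's keys
must be obtained by moving the previous keys along a fixed linear image of their
values (Theorem~\ref{thm:mirror}). For attention kernels, these two results also
address the problems of conjugate priors and concrete parameterizations raised
in~\cite{yang}.

Third, we compute the size of the update for generic weights. Put
\begin{equation}\label{eq:N}
\beta(t)=\binom{t+n-2}{n-1},\qquad \cN(n,L)=n^L\prod_{i=1}^L\beta(n^i).
\end{equation}
Our main result, Theorem~\ref{thm:width}, is that under a Gaussian prior the
widest sampled softmax in the update needs $\cN(n,L)$ entries, and that this
many suffice. For example, $\cN(2,L)=2^{L(L+3)/2}$ and $\cN(3,3)=2{,}755{,}620$.
Thus the existence of a Bayesian update is independent of depth, while its width
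grows exponentially in the square of the depth. For one-head updates, tuning the
prior to the weights saves asymptotically a square root
(Theorem~\ref{thm:best}).

Section~2 defines the kernels and the model of computation. Section~3 contains
the theorems and their proofs. Section~4 records their limits, and Section~5
compares them with earlier work.

\section{Mathematical Framework}

\subsection{Kernels and the Bayes Joint Law}

The state space is $\R^d$, with $d\ge1$. A prior is any Borel probability
measure. Translations act on functions by $\tau_\gamma F(x)=F(x+\gamma)$ and on
measures by $\tau_\gamma\mu(E)=\mu(E+\gamma)$.

\begin{definition}[Bayes Update]
Let $\nu$ be the law of the output of a Markov kernel $\ell$ under the prior
$\pi$. A Markov kernel $u$ is a \emph{Bayes update} for $(\pi,\ell)$ if
\begin{equation}\label{eq:joint}
\pi(dx)\,\ell(x,dy)=\nu(dy)\,u(y,dx).
\end{equation}
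\end{definition}

This is the Bayes joint semantics of~\cite{yang}. It holds exactly when $u$
equals the posterior $\nu$-almost everywhere.

\subsection{Exponential Sums}

An \emph{exponential sum} is a finite real linear combination of
\emph{monomials} $e^{\ip{k}{x}}$ with exponents $k\in\R^d$. It is
\emph{positive} if it is nonzero and all its coefficients are positive. Let $\cP$
be the set of quotients of positive sums. It is closed under addition,
multiplication, division and translation.

The sums with exponents in a finitely generated group $M\subset\R^d$ form a
Laurent polynomial ring $\R[M]$, with one variable for each element of a
$\Z$-basis of $M$. This ring has unique factorization, and translations act on it
by automorphisms. Its units are the nonzero multiples of monomials, and we
identify primes that differ by a unit. We write $|F|$ for the number of terms of
a Laurent polynomial $F$.

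\begin{definition}[The Family $\cG$]
A prior belongs to $\cG$ if it has a density $e^qR$, where $R\in\cP$ and $q$ is a
real polynomial of degree at most two. We write $-\Lambda$ for the Hessian of $q$.
\end{definition}

Examples are Gaussians, finite Gaussian mixtures with a common covariance, and
products of logistic densities.

\subsection{Attention Kernels and Stacks}

\begin{definition}[Head and Stack]
A \emph{head} of \emph{width} $n$ has keys $k_j\in\R^d$, biases $b_j\in\R$ and
values $v_j\in\R^d$ for $1\le j\le n$, with repetitions allowed. Its kernel is
\[
x\longmapsto\sum_j\frac{X_j(x)}{Z(x)}\,\delta_{x+v_j},\qquad
X_j(x)=e^{\ip{k_j}{x}+b_j},\quad Z=\sum_jX_j .
\]
In a \emph{layer}, finitely many heads draw independently at the same state, and
all the drawn values are added to it. A \emph{stack} is a finite composition of
layers.
\end{definition}

The query and output projections are absorbed into the keys, biases and values.
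The mean of a head is the usual residual softmax attention. The sampled form is
known as stochastic hard attention~\cite{xu}.

\begin{proposition}[Normal Form]\label{prop:normal}
A Markov kernel is a stack if and only if it has the form
$\ell(x)=\sum_{w\in W}f_w(x)\,\delta_{x+w}$ with $W$ finite and all $f_w\in\cP$.
Every such kernel is a single head.
\end{proposition}

\begin{proof}
The weights of a stack are sums of products of translates of softmax weights, so
they lie in $\cP$. Conversely, write $f_w=A_w/B$ with positive sums and a common
denominator. Then $B=\sum_wA_w$. Take one key, with value $w$, for each term of
$A_w$. The resulting head has width $\sum_w|A_w|$.
\end{proof}

A stack is \emph{non-lattice} if the group $\Gamma$ generated by $W-W$ is dense
in $\R^d$.

An \emph{$(n,L)$-stack} consists of $L$ one-head layers of width $n$. We denote
the data of layer $i$ by $k_{ij},v_{ij},X_{ij},Z_i$. If $L(n-1)>d$, then by
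Kronecker's theorem it is non-lattice for almost all values. For a \emph{path}
$p\in\{1,\dots,n\}^L$ put
\[
w_p^i=\sum_{a\ge i}v_{ap_a},\qquad w_p=w_p^1,\qquad
W_i=\{w_p^i\}_p,\qquad S_i=\{w_p-w_p^i\}_p .
\]

\begin{definition}[Generic Stack]
An $(n,L)$-stack is \emph{generic} if the $(nL)^2$ numbers
$\exp\ip{k_{ij}}{v_{i'j'}}$ are algebraically independent over $\Q$.
\end{definition}

Almost all keys and values are generic. Indeed, a nonzero rational polynomial in
these numbers is a linear combination of exponentials of distinct bilinear forms.
It is therefore a nonzero analytic function of the weights, and there are
countably many such polynomials. In a generic stack the keys are linearly
independent over $\Q$, and so are the values. In particular $|S_i|=n^{i-1}$ and
$|W_i|=n^{L-i+1}$.

\subsection{Softmax Programs}

Our main lower bound applies to a much larger class of updates than stacks.

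\begin{definition}[Softmax Program]
A function on $\R^d$ is \emph{log-free} if it is computed from the coordinates and
real constants by finitely many operations
$+,-,\times,\div,\sqrt{\ },\max,\exp$, each defined at every input. A
\emph{softmax program} of width $N$ is a finite rooted tree in which each node has
at most $N$ children. Every edge carries a log-free score, and every leaf carries
a Borel map $\R^d\to\R^d$. On input $y$, the program descends from the root,
choosing each child by the softmax of the scores at $y$. It returns the image of
$y$ under the map at the leaf reached.
\end{definition}

A stack whose heads have width at most $N$ is such a program. So is an ordinary
transformer that receives $y$ as an input vector, samples a bounded number of
tokens from a vocabulary of size $N$, and decodes $y$ and the tokens in any
measurable way. It may use soft self-attention, layer normalization, and ReLU or
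SiLU feed-forward layers of any size.

\section{Core Theorems}

\subsection{Kernel Level: The Admissible Priors}

\begin{theorem}[Classification of Priors]\label{thm:priors}
Let $\ell$ be a stack and $\pi$ a prior.
\begin{enumerate}[label=(\alph*)]
\item If $\pi\in\cG$, then $\nu\in\cG$ and some head is a Bayes update for
$(\pi,\ell)$.
\item If $\ell$ is non-lattice and some stack is a Bayes update for $(\pi,\ell)$,
then $\pi\in\cG$.
\end{enumerate}
\end{theorem}

Part (b) needs three lemmas. The first adapts the argument of the Ore--Sato
theorem~\cite{payne,ggr}. Density of $\Gamma$ eliminates the factorial terms that
occur in that theorem.

\begin{lemma}[Rational Cocycles]\label{lem:ore}
Let $\Gamma\subset\R^d$ be a finitely generated dense group. Let $c_\gamma$,
$\gamma\in\Gamma$, be nonzero elements of the fraction field of $\R[M]$ with
$c_{\gamma+\gamma'}=c_\gamma\,\tau_\gamma c_{\gamma'}$. Then this field contains
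$R\ne0$ such that every $c_\gamma R/\tau_\gamma R$ is a unit of $\R[M]$. Each
prime occurring in $R$ is a translate of a prime occurring in some $c_\gamma$.
\end{lemma}

\begin{proof}
Since $\Gamma$ is finitely generated, the primes occurring in the $c_\gamma$ lie
in finitely many $\Gamma$-orbits. Consider the orbit of a prime $P$. Translation
preserves exponents, so $\gamma$ fixes $P$ up to a unit exactly when
$\ip{k-k'}{\gamma}=0$ for all exponents $k,k'$ of $P$. The quotient of $\Gamma$ by
this stabilizer is thus torsion-free, say $\Z^s$. A prime has two distinct
exponents $k,k'$, and $\Z^s$ maps onto the dense subgroup $\ip{k-k'}{\Gamma}$ of
$\R$. Hence $s\ge2$.

Identify integer combinations of the primes in the orbit with
$\Z[t_1^{\pm1},\dots,t_s^{\pm1}]$, so that $\gamma$ acts as multiplication by a
monomial $t^\gamma$. Let $a_\gamma$ record the multiplicities of these primes in
$c_\gamma$. The two expressions for $c_{\gamma+\gamma'}$ give
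\[
(t^\gamma-1)\,a_{\gamma'}=(t^{\gamma'}-1)\,a_\gamma .
\]
Choose $\gamma_1,\gamma_2$ acting as $t_1,t_2$. Since $t_1-1$ and $t_2-1$ are
coprime, $a_{\gamma_1}=(t_1-1)r$ for some $r$. Taking $\gamma'=\gamma_1$ gives
$a_\gamma=(t^\gamma-1)r$ for every $\gamma$. Let $R$ have the multiplicities $r$
so obtained on each of the finitely many orbits.
\end{proof}

The second lemma is a case of a theorem of Handelman~\cite{handelman}. We derive
it from two standard facts. P\'olya's theorem~\cite[Theorem~56]{hlp} says that a
form positive on the standard simplex has positive coefficients after
multiplication by a high power of the sum of the variables. Also, for a finite set
of Laurent monomials $\xi^\alpha$ with sum $S$, the closure of
$\{(\xi^\alpha/S(\xi))_\alpha:\xi>0\}$ is the zero set in the simplex of finitely
many homogeneous binomials~\cite[Theorem~3.2]{gms}.

\begin{lemma}[Divisors of Positive Sums]\label{lem:pos}
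If $P$ divides a positive element of $\R[M]$, then $P$ or $-P$ lies in $\cP$.
\end{lemma}

\begin{proof}
Write $B=PQ$ with $B$ positive. Regard all three as Laurent polynomials in
independent variables $\xi>0$. Changing signs if necessary, $P>0$ and $Q>0$ there.
Write $P=\sum p_\alpha\xi^\alpha$ with all $p_\alpha\neq0$, and put
$S=\sum\xi^\alpha$. The polynomials $SQ$ and $B$ have the same Newton polytope.
By the weighted arithmetic--geometric mean inequality, every monomial of $SQ$ is
at most a constant times $B$. So $P/S=B/(SQ)\ge\varepsilon$ for some
$\varepsilon>0$.

The form $\sum p_\alpha z_\alpha$ is therefore positive on the closure $T$ of the
points $(\xi^\alpha/S)_\alpha$. Put $\sigma=\sum z_\alpha$. Multiply the binomials
defining $T$ by powers of $\sigma$ to reach a common degree $e\ge1$, and let $h$
be the sum of their squares. By compactness,
$\sigma^{2e-1}\sum p_\alpha z_\alpha+Kh$ is positive on the simplex for large $K$.
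Apply P\'olya's theorem and substitute $z_\alpha=\xi^\alpha$, which annihilates
$h$. We find that $S^tP$ is a positive sum for some $t$.
\end{proof}

\begin{lemma}[Monomial Cocycles]\label{lem:gauss}
Let $\mu\ne0$ be a locally finite measure and $\Gamma\subset\R^d$ a dense group.
Suppose that $\tau_\gamma\mu=e^{a_\gamma+\ip{\lambda_\gamma}{x}}\mu$ for every
$\gamma\in\Gamma$. Then $\mu=e^q\,dx$ with $\deg q\le2$.
\end{lemma}

\begin{proof}
The support of $\mu$ is $\Gamma$-invariant, hence all of $\R^d$. So a continuous
density with respect to $\mu$ is unique. Since translations commute,
$\ip{\lambda_\gamma}{\gamma'}=\ip{\lambda_{\gamma'}}{\gamma}$. Letting $\gamma'$
run through a basis of $\R^d$ contained in $\Gamma$ shows that
$\lambda_\gamma=-\Lambda\gamma$ for one symmetric matrix $\Lambda$.

The measure $\mu'=e^{\ip{x}{\Lambda x}/2}\mu$ then satisfies
$\tau_\gamma\mu'=\chi(\gamma)\mu'$ with constants $\chi(\gamma)>0$. For continuous
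compactly supported $\phi$, the map $z\mapsto\int\phi\,d\tau_z\mu'$ is continuous.
Taking one nonzero $\phi\ge0$ extends $\chi$ to a positive continuous function on
$\R^d$. Taking all $\phi$ gives $\tau_z\mu'=\chi(z)\mu'$ for every $z$. Thus $\chi$
is multiplicative, and $\chi(z)=e^{\ip{\eta}{z}}$ for some $\eta$. The measure
$e^{-\ip{\eta}{x}}\mu'$ is translation invariant, so it is a multiple of Lebesgue
measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priors}]
(a) Let $\pi=e^qR\,dx$. Each $\tau_{-w}e^q/e^q$ is a positive multiple of a
monomial, so $F_w=e^{-q}\,\tau_{-w}(e^qRf_w)$ lies in $\cP$. The output has density
$e^q\sum_wF_w$. The posterior at $y$ gives the point $y-w$ the mass
\begin{equation}\label{eq:post}
g_w(y)=F_w(y)\Big/\sum_{w'}F_{w'}(y).
\end{equation}
By Proposition~\ref{prop:normal} this kernel is a head.

(b) Write the update as $u(y)=\sum_{w\in W'}g_w(y)\delta_{y-w}$ with $g_w\in\cP$.
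Comparing the laws of $y-x$ in~\eqref{eq:joint} gives $W'=W$. Restricting
\eqref{eq:joint} to $\{y-x=w\}$ gives
\begin{equation}\label{eq:slice}
f_w\,\pi=\tau_w(g_w\,\nu)\qquad(w\in W).
\end{equation}
Choose $M$ so that all $f_w,g_w$ are quotients of positive elements of $\R[M]$.
Eliminate $\nu$ between the equations for $w$ and $w'$. For $\gamma=w-w'$ this
gives $\tau_\gamma\pi=c_\gamma\pi$, where $c_\gamma$ is again such a quotient. The
vectors $\gamma$ with this property form a group, so every $\gamma\in\Gamma$ has
it. It follows that $\pi$ has full support. Hence the continuous functions
$c_\gamma$ are unique and satisfy
$c_{\gamma+\gamma'}=c_\gamma\tau_\gamma c_{\gamma'}$ everywhere.

Take $R$ from Lemma~\ref{lem:ore}. Translation preserves positive sums, so every
prime in $R$ divides a positive element of $\R[M]$. By Lemma~\ref{lem:pos} we may
choose the sign of $R$ so that $R\in\cP$. The locally finite measure $\mu=\pi/R$
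satisfies $\tau_\gamma\mu=(c_\gamma R/\tau_\gamma R)\mu$, and this factor is a
positive multiple of a monomial. Lemma~\ref{lem:gauss} gives $\pi=e^qR\,dx$.
\end{proof}

Part (b) fails whenever $\Gamma$ is not dense. In that case
$\ip{\eta}{\Gamma}\subset\Z$ for some $\eta\ne0$. Reweighting a Gaussian prior by
$2+\operatorname{sign}\sin2\pi\ip{\eta}{x}$ leaves the posterior unchanged and
produces a prior outside $\cG$.

For an $(n,L)$-stack with distinct $w_p$, formula~\eqref{eq:post} reads
\begin{equation}\label{eq:path}
g_p\ \propto\ c_p\,X_pY_p\,\frac{\tau_{-w_p}R}{\prod_i\tau_{-w_p^i}Z_i},
\qquad X_p=\prod_iX_{ip_i},\quad Y_p=\prod_iY_{ip_i}.
\end{equation}
Here $g_p=g_{w_p}$, $Y_{ij}(y)=e^{\ip{\Lambda v_{ij}}{y}}$, the $c_p$ are positive
constants, and the factor of proportionality does not depend on $p$.

\subsection{Block Level: Mirror Updates}

A \emph{mirror} of an $(n,L)$-stack applies heads $u_L,\dots,u_1$ in that order,
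where $u_i$ has width $n$, values $-v_{i1},\dots,-v_{in}$, and arbitrary keys and
biases.

\begin{theorem}[Stacks with a Mirror Update]\label{thm:mirror}
Let $\ell$ be an $(n,L)$-stack with distinct $w_p$, each of whose heads is
non-lattice. Some mirror is a Bayes update for $(\pi,\ell)$ if and only if there
are polynomials $q_1,\dots,q_L$ of degree at most two with
\begin{equation}\label{eq:mirror}
\pi=Z_1e^{q_1}dx,\qquad
Z_{i+1}e^{q_{i+1}}=\sum_j\tau_{-v_{ij}}\big(X_{ij}e^{q_i}\big)\quad(i<L).
\end{equation}
The $q_i$ then have a common Hessian $-\Lambda$, with $\Lambda$ positive definite.
The keys of $u_i$ may be taken to be $k_{ij}+\Lambda v_{ij}$, and for $i<L$ the key
set of layer $i+1$ is a translate of $\{k_{ij}+\Lambda v_{ij}\}_j$.
\end{theorem}

\begin{proof}
Let $\pi_i$ be the law of the input to layer $i$, and put $\pi_{L+1}=\nu$.

Assume~\eqref{eq:mirror}. The logarithm of an element of $\cP$ grows at most
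linearly, so the Hessians agree. Integrability of $\pi$ makes $\Lambda$ positive
definite. By induction $\pi_i=Z_ie^{q_i}dx$. The posterior weight of value $j$ in
layer $i$ is proportional to $e^{-q_i}\tau_{-v_{ij}}(X_{ij}e^{q_i})$, a positive
multiple of the monomial with exponent $k_{ij}+\Lambda v_{ij}$. This defines
$u_i$ and also identifies the exponents of $Z_{i+1}$. The reversed Markov chain
has transitions $u_L,\dots,u_1$, so their composition is a Bayes update.

Conversely, let a mirror satisfy~\eqref{eq:joint}. The difference $y-x$ determines
the path. So the intermediate states are the same function of $(x,y)$ in both
chains, and the two laws of the whole trajectory agree. Thus $u_i$ is a Bayes
update for layer $i$ under $\pi_i$. Write its weights as $X'_j/Z'$, and put
$\mu=\pi_i/Z_i$. Equation~\eqref{eq:slice} becomes
\[
X_{ij}\,\mu=\tau_{v_{ij}}\big(X'_j\,\pi_{i+1}/Z'\big)\qquad(1\le j\le n).
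\]
Hence translation by any $v_{ij}-v_{ij'}$ multiplies $\mu$ by a positive multiple
of a monomial. The same holds on the dense group that these differences generate.
Lemma~\ref{lem:gauss} gives $\pi_i=Z_ie^{q_i}dx$, and pushing this law through
layer $i$ gives~\eqref{eq:mirror}.
\end{proof}

Such stacks exist at every depth. Choose the first head, all the values and a
positive definite $\Lambda$. Take every $q_i$ equal to
$-\ip{x}{\Lambda x}/2$ plus the constant that normalizes $\pi$.
Then~\eqref{eq:mirror} defines the remaining keys and biases.

\subsection{Multilayer Level: The Exact Width}

\begin{theorem}[Exact Width of the Posterior]\label{thm:width}
Let $n\ge2$ and $L\ge1$, and fix a prior in $\cG$ with $\Lambda\ne0$. For almost all
keys and values of an $(n,L)$-stack, and all biases, every softmax program that is
a Bayes update has width at least $\cN(n,L)$. If the prior is Gaussian, some head
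of width $\cN(n,L)$ is a Bayes update.
\end{theorem}

The proof shows that the denominator of the posterior is prime, that it divides
the normalizer of one softmax in the program, and that all its nonzero multiples
have many terms. We begin with the counting lemma.

\begin{lemma}[Multiples of Translated Normalizers]\label{lem:sparse}
Consider a generic $(n,L)$-stack. Let $P$ be a product containing, for each $i$,
exactly $N_i$ factors $\tau_\gamma Z_i$, where the shifts $\gamma$ are integer
combinations of the values. Work in any real Laurent ring whose variables include
the roots $X_{ij}^{1/m}$ for some $m\ge1$. Then every nonzero multiple $F$ of $P$
satisfies
\[
|F|\ge\prod_i\binom{N_i+n-1}{n-1}.
\]
\end{lemma}

\begin{proof}
Group the terms of $F$ by cosets of the monomial group generated by the $X_{ij}$.
Each part is a monomial times a multiple of $P$ in $\R[X^{\pm1}]$. So we may work
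in that ring.

We first remove the shifts. Let $\theta$ be the list of numbers
$\exp\ip{k_{ij}}{v_{i'j'}}$. Then $P=P_\theta$, where the coefficients of $P_t$ are
integer Laurent polynomials in indeterminates $t$, and setting every $t$ to $1$
gives $P_1=\prod_iZ_i^{N_i}$. Write $F=P_\theta Q$. Consider the linear map that
sends a polynomial $Q'$ supported in the support of $Q$ to the coefficients of
$P_tQ'$ outside the support of $F$. It has a nonzero kernel at $t=\theta$, so its
minors of order $|Q|$ vanish there. By algebraic independence they vanish
identically, and in particular at $t=1$. Hence $P_1$ has a nonzero multiple with
at most $|F|$ terms.

It remains to show that a nonzero multiple $G$ of
$\prod_i(X_{i1}+\dots+X_{in_i})^{N_i}$ has at least
$\prod_i\binom{N_i+n_i-1}{n_i-1}$ terms. We use induction on $\sum_i(N_i+n_i)$.
The bound is $1$ unless some $i$ has $N_i\ge1$ and $n_i\ge2$. For such an $i$ put
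$z=X_{in_i}$, and write $G=z^eG_0+G_1$, where $G_0\ne0$ is free of $z$ and $G_1$
contains only higher powers of $z$. Then $G_1\ne0$, because $G$ has a factor
involving two powers of $z$. The polynomial $G_0$ is a multiple of the product
with $n_i$ lowered by one. The polynomial $(z\partial_z-e)G$ has the same support
as $G_1$ and is a multiple of the product with $N_i$ lowered by one. Add the two
bounds and apply Pascal's rule.
\end{proof}

To use divisibility for log-free scores we need Ax's theorem~\cite{ax}. It states
that if $\phi_1,\dots,\phi_s$ are analytic on a ball and linearly independent over
$\Q$ modulo constants, then $\mathbb{C}(\phi_1,\dots,\phi_s,e^{\phi_1},\dots,e^{\phi_s})$
has transcendence degree over $\mathbb{C}$ at least $s$ plus the rank of the Jacobian
of $(\phi_1,\dots,\phi_s)$.

\begin{lemma}[Independence of Exponentiated Scores]\label{lem:ax}
Given finitely many log-free functions, there is an open ball on which they are
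analytic and the following holds. If rational linear combinations $h_1,\dots,h_r$
of them are linearly independent over $\Q$ modulo constants, then
$e^{h_1},\dots,e^{h_r}$ are algebraically independent over $\R$.
\end{lemma}

\begin{proof}
Form one computation that produces the given functions, their exponentials, and
$e^{y_1},\dots,e^{y_d}$. Go through it in order, shrinking a ball so that each
result is analytic. For $\max(a,b)$, arrange that $a-b$ is identically zero or
nowhere zero. For $\sqrt a$, arrange the same for $a$.

Among the arguments of $\exp$ choose a maximal family $\phi_1,\dots,\phi_s$ that
contains $y_1,\dots,y_d$ and is independent over $\Q$ modulo constants. Every
output of $\exp$ is a constant times a product of rational powers of the
$e^{\phi_a}$. Hence every intermediate result, and in particular every $\phi_a$, is
algebraic over $K=\R(y_1,\dots,y_d,e^{\phi_1},\dots,e^{\phi_s})$. The Jacobian has
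rank $d$, so by Ax's theorem the $d+s$ generators of $K$ are algebraically
independent. Up to constants, the $e^{h_b}$ are products of rational powers of the
$e^{\phi_a}$ with linearly independent exponent vectors. They are therefore
algebraically independent too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let the prior density be $e^qR$, and let $E$ be the $\Q$-span of the exponents in a
numerator and a denominator of $R$. We assume that the stack is generic and that
the $2nL$ vectors $k_{ij},\Lambda v_{ij}$ are independent over $\Q$ modulo $E$.
This excludes a null set, because $E$ is countable and $\Lambda\ne0$. Put
\[
M_p=\prod_{i=1}^L\ \prod_{w\in W_i\setminus\{w_p^i\}}\tau_{-w}Z_i .
\]
It contains $n^{L-i+1}-1$ translates of $Z_i$. Clearing denominators
in~\eqref{eq:path} gives $g_p\propto c_pX_pY_pM_p\,\tau_{-w_p}R$.

\emph{Upper bound.} For a Gaussian prior take $R=1$. The sum $M_p$ is positive and
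is homogeneous of degree $n^{L-i+1}-1$ in $X_{i1},\dots,X_{in}$. So
$|M_p|\le\prod_i\beta(n^i)$. There are $n^L$ paths, and the construction in
Proposition~\ref{prop:normal} gives a head of width at most $\cN(n,L)$.

For the lower bound, let a softmax program of width $N$ be a Bayes update.

\emph{Step 1: a common ring.} Apply Lemma~\ref{lem:ax} to all the scores and to the
linear forms given by the $k_{ij}$, the $\Lambda v_{ij}$ and a basis of $E$. Let $O$
be the resulting ball. Extend these linear forms to a $\Q$-basis, modulo constants,
of the span of all these functions on $O$. Divide the basis by a sufficiently
divisible integer $m$ and exponentiate. We obtain the variables of a Laurent ring
$\cR$ of analytic functions on $O$. It contains the exponential of every score and
the numerator and denominator of every translate of $R$. The softmax normalizer
$T_a$ of each internal node $a$ is a nonzero element of $\cR$ with $|T_a|\le N$.

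Write $\cR=\cB[Y_{ij}^{\pm1/m}]$, where $\cB$ is the Laurent ring in the other
variables. Choose Laurent polynomials $R_p$ in the variables coming from $E$, with
no common prime factor, such that $(R_p)_p$ is proportional to
$(\tau_{-w_p}R)_p$. Then
\[
g_p=\frac{C_pY_p}{D},\qquad C_p=c_pX_pM_pR_p\in\cB,\qquad D=\sum_pC_pY_p .
\]

\emph{Step 2: the coefficients of $D$.} A divisor of a Laurent polynomial in some
of the variables involves, up to a unit, only those variables. Each $\tau_{-w}Z_i$
has the form $\sum_ja_j\xi_{ij}^m$ with all $a_j>0$, where $\xi_{ij}=X_{ij}^{1/m}$.
It is squarefree, since its derivative in $\xi_{i1}$ is a unit. Translates from
different layers are coprime, since they involve disjoint variables. For distinct
$w,w'\in W_i$ the two translates are not proportional, by genericity. Some nonzero
linear combination of them is then free of $\xi_{i1}$. A common divisor can thus be
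taken free of $\xi_{i1}$, so it divides $a_1$ and is a unit.

The translates are therefore squarefree, pairwise coprime, and coprime to every
$R_p$. Each of them is missing from some $M_p$. It follows that the $C_p$ have no
common prime factor.

\emph{Step 3: $D$ is prime.} This is an Eisenstein argument. Suppose that $D=FG$
with neither factor a unit. By Step~2, each factor involves at least two monomials
in the $Y$-variables. Order these monomials by an injective additive functional on
their exponents. Let $Y_p$ and $Y_{p'}$ be the highest and lowest monomials of $D$.

Let $P\in\cB$ be a prime factor of $\tau_{-w_p}Z_1$. It does not divide $C_p$, and
it divides every other coefficient of $D$ exactly once. Over the domain $\cB/(P)$,
the polynomial $D$ thus has a single term, and so do $F$ and $G$. Their highest
coefficients survive modulo $P$, since their product is $C_p$. Hence $P$ divides
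both lowest coefficients. This gives $P^2\mid C_{p'}$, a contradiction.

\emph{Step 4: $D$ divides a normalizer.} Fix $p$. Since $\nu$ has a positive
density, the program returns $y-w_p$ with probability $g_p(y)$ for
Lebesgue-almost every $y$. The set of leaves that return $y-w_p$ is constant on
some subset of $O$ of positive measure. Summing the probabilities of these leaves
gives $F\in\cR$ such that
\[
FD=C_pY_p\prod_aT_a
\]
on a set of positive measure. By analyticity the identity holds in $\cR$. The prime
$D$ involves several $Y$-monomials, so it does not divide $C_pY_p$. Therefore
$T_a=DQ$ for some node $a$ and some $Q\ne0$.

\emph{Step 5: counting terms.} The exponents $e_p$ of the $Y_p$ are the vertices of
a product of simplices. For each $p$ choose an injective additive functional
$\omega_p$ on the $Y$-exponents that makes $e_p$ the highest exponent of $D$. Let
$\alpha_p$ be the highest $Y$-exponent of $Q$ under $\omega_p$. The coefficient of
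$T_a$ at $e_p+\alpha_p$ is a nonzero multiple of $C_p$, hence of $M_p$. By
Lemma~\ref{lem:sparse} it has at least $\prod_i\beta(n^i)$ terms. For $p'\ne p$ we
have $\omega_p(e_p+\alpha_p)>\omega_p(e_{p'}+\alpha_{p'})$, so these $n^L$ exponents
are distinct. We conclude that $N\ge|T_a|\ge\cN(n,L)$.
\end{proof}

The usual binomial estimates give
$n^{(i-1)(n-1)}\le\beta(n^i)\le(3e\,n^{i-1})^{n-1}$. Hence
\[
\log\cN(n,L)=(n-1)\binom L2\log n+O(nL).
\]
Even one head needs an update of width $n\binom{2n-2}{n-1}$ under a Gaussian prior.
Multiplying that prior by $Z_1$ reduces the width to $n$, by the construction in
Theorem~\ref{thm:mirror}. We next determine how much such a choice saves at
greater depth.

\subsection{Prior Level: The Most Favorable Prior}

\begin{theorem}[Optimal Prior for a One-Head Update]\label{thm:best}
Let $\ell$ be a generic non-lattice $(n,L)$-stack with $n\ge3$. The least width of a
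head that is a Bayes update for $(\pi,\ell)$, over all priors $\pi$, is
\[
\cN^*(n,L)=n^L\prod_{i=1}^L\beta\big(n^{\min(i-1,\,L-i+1)}\big).
\]
It is attained by a finite Gaussian mixture.
\end{theorem}

\begin{proof}
Put $m_i=\min(|S_i|,|W_i|)$. For the upper bound, take a Gaussian density
multiplied by
\[
R=\prod_{i:\ |S_i|\le|W_i|}\ \prod_{s\in S_i}\tau_sZ_i
\]
and normalized. For each $i$ in this product, one factor of $\tau_{-w_p}R$ cancels
the denominator $\tau_{-w_p^i}Z_i$ in~\eqref{eq:path}. For the other $i$, multiply
through by $\prod_{w\in W_i}\tau_{-w}Z_i$. Each path is left with $m_i-1$ translates
of $Z_i$. This gives a head of width at most $n^L\prod_i\beta(m_i)$.

For the lower bound we need an inequality. Let $V$ be the group generated by the
values. For a finitely supported $f:V\to\Z$ and a finite nonempty $S\subset V$, put
$f_S(\gamma)=\min_{s\in S}f(\gamma+s)$. We claim that
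\begin{equation}\label{eq:erode}
\sum f\ge\sum f_S,\qquad\text{and}\qquad
\sum f\ge\sum f_S+|S|-1\quad\text{if }\max f_S>0 .
\end{equation}
Fix $s_0\in S$. The differences $f(\gamma+s_0)-f_S(\gamma)$ are nonnegative, which
proves the first inequality. If $U=\{f_S>0\}$ is nonempty, then $f>0$ on $U+S$, and
$|U+S|\ge|U|+|S|-1$ because $V$ is torsion-free. So at least $|S|-1$ points
$\gamma\notin U$ have $f(\gamma+s_0)>0$. Each contributes a difference of at least
one.

Now let a head be a Bayes update for some prior. By Theorem~\ref{thm:priors} the
prior has a density $e^qR$ with $R\in\cP$. Let $A_p$ be the sum of the exponentiated
scores of the keys with value $-w_p$. The head has width at least $\sum_p|A_p|$.
Choose a ring $\R[M]$ that contains all the sums involved and has roots
$X_{ij}^{1/m}$ among its variables. By~\eqref{eq:path}, its fraction field contains
$H$, independent of $p$, such that
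\[
A_p=(\text{unit})\cdot H\cdot\frac{\tau_{-w_p}R}{\prod_i\tau_{-w_p^i}Z_i}.
\]
Each $\tau_\gamma Z_i$ is a Fermat form in $n\ge3$ variables, hence prime. By
genericity these primes are distinct for distinct pairs $(i,\gamma)$ with
$\gamma\in V$.

Fix $i$, and let $h(\gamma)$ and $r(\gamma)$ be the multiplicities of
$\tau_\gamma Z_i$ in $H$ and $R$. Put $w=w_p^i$ and $s=w_p-w$. The multiplicity of
this prime in $A_p$ is
\begin{equation}\label{eq:mult}
h(\gamma)+r(\gamma+s+w)-\mathbf 1[\gamma=-w]\ \ge\ 0 .
\end{equation}
Every pair $(s,w)\in S_i\times W_i$ comes from a path. Replace $\gamma$ by
$\gamma-w$ and minimize over $s$ and $w$ to get
\[
h_{-W_i}(\gamma)+r_{S_i}(\gamma)\ge\mathbf 1[\gamma=0].
\]
The two functions on the left have total sum at least $1$, and one of them is
positive at $0$. By~\eqref{eq:erode}, $\sum h+\sum r\ge m_i$. Summing
\eqref{eq:mult} over $\gamma$ shows that $A_p$ is divisible by at least $m_i-1$
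translates of $Z_i$, counted with multiplicity. This holds for every $i$, so
Lemma~\ref{lem:sparse} gives $|A_p|\ge\prod_i\beta(m_i)$.
\end{proof}

In particular $\cN^*(n,1)=n$ and $\cN^*(n,2)=n^2\binom{2n-2}{n-1}$. For fixed $n$
and $L\to\infty$ we have $\cN^*=\cN^{1/2+o(1)}$.

\begin{table}[t]
\centering\small
\caption{Width of an exact Bayes update for an $(n,L)$-stack}
\label{tab:summary}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Weights} & \textbf{Prior} & \textbf{Update} & \textbf{Width} & \textbf{Theorem}\\
\midrule
Satisfying~\eqref{eq:mirror} & $Z_1e^{q_1}dx$ & Mirror & $n$ & \ref{thm:mirror}\\
Almost all & Gaussian & Best softmax program & $\cN(n,L)$ & \ref{thm:width}\\
Generic, non-lattice, $n\ge3$ & Best possible & Best single head & $\cN^*(n,L)$ & \ref{thm:best}\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope, Assumptions, and Limitations}

\subsection{Explicit Assumptions}

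\begin{enumerate}[leftmargin=*,label=\textbf{A\arabic*}.]
\item \textbf{Sampled attention over a fixed context.} The forward kernel is the
case of the block in~\cite{yang} in which attention draws a value and the
residual/MLP kernel adds it. Keys and values do not depend on the hidden state.
\item \textbf{Exactness.} The joint law must hold exactly, with real weights. We
prove no lower bound for approximate inference.
\item \textbf{Bounded, log-free computation.} Theorem~\ref{thm:width} concerns
finite trees whose only randomness comes from softmax draws. If scores could
contain logarithms, $L$ draws of width $n$ would suffice, with the logarithms of
the conditional probabilities as scores.
\end{enumerate}

\subsection{Scope Boundaries}

The theorems concern different classes of updates. Theorem~\ref{thm:priors} covers
all stacks. Theorem~\ref{thm:width} covers all softmax programs, with the prior
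fixed before the weights. Theorem~\ref{thm:best} lets the prior depend on the
weights and covers only single heads. None of them concerns training.

\section{Discussion}

\subsection{Summary of Results}

The family $\cG$ is preserved by every stack, and stacks are closed under Bayesian
inversion with respect to it. For a non-lattice stack, no other prior gives a stack
as posterior. The family is also conjugate in the classical sense. A token drawn
from an affine softmax readout of a stack has a likelihood in $\cP$, so
conditioning on it preserves $\cG$. Table~\ref{tab:summary} collects the widths.

\subsection{Relationship to Existing Work}

The joint law and the kernel view of a transformer are taken from
Yang~\cite{yang}. Chedid~\cite{chedid} and Smart et al.~\cite{smart} interpret
attention as Bayesian inference for a separately specified generative model. Here
the attention stack is itself the model to be inverted. The density $Ze^q$ in
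Theorem~\ref{thm:mirror} has the form of the Gibbs density of the Hopfield energy
of Ramsauer et al.~\cite{ramsauer}.

The closest classification we know is that of Shekhovtsov, Schlesinger and
Flach~\cite{ssf}. Using a theorem of Arnold and Strauss~\cite{as}, they determine
when an exponential-family encoder is the exact posterior of an exponential-family
decoder. Their result needs fixed base measures, whereas the atoms of a residual
attention kernel move with its input. Webb et al.~\cite{webb} and van Oostrum, van
Hintum and Ay~\cite{oostrum} study which dependencies an exact inference network
must contain. Theorem~\ref{thm:width} allows all dependencies and determines the
width that is still required.

Several tools are borrowed. Lemma~\ref{lem:ore} follows the theory of compatible
rational functions~\cite{payne,ggr,cffl}, and Lemma~\ref{lem:pos} is Handelman's.
Mossel and Peres~\cite{mp} used P\'olya's theorem for exact simulation of rational
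probabilities. The induction in Lemma~\ref{lem:sparse} extends the standard proof
of Haj\'os's lemma on multiple roots of sparse polynomials, and D'Angelo and
Lebl~\cite{dl} prove related bounds for Hermitian rank. Step~5 is a version, with
polynomial coefficients, of the sparsity bound for multiples of multilinear
polynomials given in~\cite{fstw}. To our knowledge, the two classifications and the
two width formulas are new.

\subsection{Open Problems}

\begin{itemize}[leftmargin=*]
\item \textbf{Tuned priors and deep updates.} Does a generic non-lattice
$(n,2)$-stack require width exponential in $n$ when both the prior and the depth
of the update are free?
\item \textbf{Approximate inversion.} How does the least size of an update depend
on the permitted total variation error in~\eqref{eq:joint}?
\item \textbf{Feed-forward layers.} Which family replaces $\cG$ when both kernels
contain ReLU layers?
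\end{itemize}

\section{Conclusion}

For non-lattice residual attention stacks, the posterior is again a stack exactly
when the prior lies in $\cG$. It has the mirror architecture only under the
relation~\eqref{eq:mirror} between successive layers. Under a Gaussian prior and
for almost all weights, sampling it exactly takes a softmax with $\cN(n,L)$
entries, however deep the log-free network that computes the scores.

\end{document}
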